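\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\B}{\mathscr B}
\newcommand{\D}{\mathscr D}
\newcommand{\ee}{\varepsilon}
\newcommand{\ub}{\overline u}
\newcommand{\vb}{\overline v}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A coupling norm for products of matrices]{A Banach space defined by coupling for products of random matrices}
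\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note gives a short proof of the main result of Grama, Lauvergnat and Le Page \cite{GLL24}. That result says that Theorems 2.2--2.5 of \cite{GLL18}, on Markov walks conditioned to stay positive, hold for the norm cocycle of a product of i.i.d.\ invertible matrices. The assumptions are an exponential moment, strong irreducibility, contraction and a zero top Lyapunov exponent. In dimension one, the walk that is identically zero must be excluded. The problem is to find a Banach space satisfying Hypotheses M1--M5 of \cite{GLL18}.

The model was first treated by Grama, Le Page and Peign\'e \cite{GLP}, for positive starting points and under a further assumption. Their space consists of bounded functions, which is incompatible with M4 when the cocycle is unbounded. In \cite{GLL24} it is replaced by a weighted space of functions that are H\"older in both the matrix and the direction. The spectral gap is then obtained from a Doeblin--Fortet inequality, a compactness argument, the theorem of Ionescu-Tulcea and Marinescu, and a study of the eigenvalues of modulus one.

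None of these steps is needed if the norm measures how fast a function \emph{forgets the starting point} of the chain, instead of how regular it is. The transition operator shifts time by one unit, so the spectral gap comes directly from the definition. The truncations in M4 can be taken discontinuous, and a single estimate on the cocycle remains to be proved. We quote only the general results of \cite{GLL18} and the contraction estimate of Le Page \cite{LP}, both of which are also quoted in \cite{GLL24}. The conclusions depend on the space only through a weight function, and the weight of \cite{GLL24} is among those allowed here.

The coupling coefficients we use are not new. They are close to the geometric moment contraction of Wu and Shao \cite{WS}, and Cuny, Dedecker, Jan and Merlev\`ede \cite{CDJ,CDM} used such coefficients for the norm cocycle. Passing from a contracted seminorm to a spectral gap without compactness is also a known device; see \cite[Lemma 1.1]{Kl}. Our contribution is to take these coefficients as the norm in M1--M5.

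\subsection{Notation and assumptions}

Let $d\geq1$ and $\G=\GL_d(\R)$. We use the Euclidean norm on $\R^d$ and the operator norm on $\G$, and put $N(g)=\max(\|g\|,\|g^{-1}\|)\geq1$. The direction of $v\neq0$ is $\vb\in\PP(\R^d)$, and $g\cdot\vb=\overline{gv}$. The distance on $\PP(\R^d)$ and the norm cocycle are
\[
\dist(\ub,\vb)=\frac{\|u\wedge v\|}{\|u\|\,\|v\|}\leq1,
\qquad
\rho(g,\vb)=\log\frac{\|gv\|}{\|v\|}.
\]
Note that $|\rho(g,\vb)|\leq\log N(g)$.

Let $g_1,g_2,\dots$ be independent elements of $\G$ with law $\mu$. Put $G_0=\Id$ and $G_n=g_n\cdots g_1$, and let $\Gamma$ be the closed semigroup generated by $\supp\mu$ in $\G$. The assumptions are the following.

\smallskip
\noindent\textbf{P1.} $\E N(g_1)^{\delta_0}<\infty$ for some $\delta_0>0$.

\noindent\textbf{P2 (Strong irreducibility).} No finite union of non-zero proper subspaces of $\R^d$ is invariant under $\Gamma$.

\noindent\textbf{P3 (Contraction).} There are $a_n\in\Gamma$ such that $a_n/\|a_n\|$ tends to a matrix of rank one.

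\smallskip
Let $\nu$ be the $\mu$-invariant probability on $\PP(\R^d)$. On $\X=\G\times\PP(\R^d)$ put $\lambda=\mu\otimes\nu$.

\smallskip
\noindent\textbf{P4.} The top Lyapunov exponent $\lambda(\rho)$ is zero.

\smallskip
If $d=1$ and $|g_1|=1$ almost surely, these conditions hold, but the walk below is identically zero and the limit theorems fail. \emph{We exclude this case throughout.}

For $x=(g,\vb)\in\X$, set
\[
X_0^x=x,\qquad X_n^x=(g_n,\,G_{n-1}g\cdot\vb),\quad n\geq1.
\]
All these chains are driven by the same matrices, so for $n\geq1$ they share their first coordinate. Their transition operator is $\bP h(g,\vb)=\int h(g',g\cdot\vb)\,\mu(dg')$. Since $\nu$ is $\mu$-invariant, $\lambda$ is $\bP$-invariant. When only one starting point is involved we drop the superscript and write $\PP_x$, $\E_x$. For $y\in\R$, the walk and its exit time are
\[
S_n=\rho(X_1)+\dots+\rho(X_n)=\log\frac{\|G_ngv\|}{\|gv\|},
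\qquad
\tau_y=\inf\{n\geq1:\ y+S_n\leq0\}.
\]

\subsection{The Banach space}

Fix any $\theta\in(0,\delta_0/2)$ and define, for $x=(g,\vb)$,
\[
W(x)=W(g)=\bigl(\|g\|+\|g^{-1}\|\bigr)^{\theta},\qquad m=\E W(g_1).
\]
The weight of \cite{GLL24} corresponds to $\theta=3\delta_0/8$. We have $1\leq N^\theta\leq W\leq2^\theta N^\theta$, so $1\leq m<\infty$ under P1. The letters $c,c'$ denote positive constants that depend only on $\mu$, $\theta$ and any subscripts shown.

We use the following form of Le Page's estimate \cite[Th\'eor\`eme 1]{LP}; see also \cite[Proposition 8.6]{GLP}. The usual statement has the extra factor $\dist(\ub,\vb)^{\ee_0}\leq1$ on the right, which we do not need.

\begin{proposition}[Le Page]\label{lepage}
Under P1--P3, there are $\ee_0>0$ and $q\in(0,1)$ such that, for all $n\geq0$ and $\ub,\vb\in\PP(\R^d)$,
\[
\E\dist(G_n\cdot\ub,G_n\cdot\vb)^{\ee_0}\leq c\,q^n.
\]
\end{proposition}

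\begin{lemma}\label{forget}
Under P1--P3, there are $r\in(0,1)$ and $K>0$ such that, for all $n\geq1$ and $x,x'\in\X$,
\[
\E\Bigl(W(g_n)\,\bigl|\rho(X_n^x)-\rho(X_n^{x'})\bigr|\Bigr)\leq Kr^n.
\]
\end{lemma}

\begin{proof}
Let $\ee=\min(1,\ee_0,\delta_0/4)$. Represent two directions by unit vectors with $\langle u,v\rangle\geq0$, so that $\|u-v\|\leq\sqrt2\dist(\ub,\vb)$. Then $\|gu\|/\|gv\|\leq1+N(g)^2\|u-v\|$, and the same holds with $u$ and $v$ exchanged. Since $\log(1+s)\leq s^\ee/\ee$ for $s\geq0$,
\[
|\rho(g,\ub)-\rho(g,\vb)|\leq\frac2\ee\,N(g)^{2\ee}\dist(\ub,\vb)^\ee.
\]
The matrix $g_n$ is independent of $G_{n-1}$. By Jensen's inequality and Proposition \ref{lepage}, the expectation in the statement is therefore at most
\[
\frac2\ee\,\E\bigl(W(g_1)N(g_1)^{2\ee}\bigr)\,\bigl(c\,q^{n-1}\bigr)^{\ee/\ee_0}.
\]
This is finite because $\theta+2\ee\leq\delta_0$. Take $r=q^{\ee/\ee_0}$.
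\end{proof}

From now on we assume P1--P3 and fix these $r$ and $K$. For a Borel function $h:\X\to\mathbb C$, put
\[
|h|_W=\sup_{x\in\X}\frac{|h(x)|}{W(x)},\qquad
\Delta_n(h)=\sup_{x,x'\in\X}\E\bigl|h(X_n^x)-h(X_n^{x'})\bigr|,\qquad
[h]=\sup_{n\geq1}\frac{\Delta_n(h)}{r^n}.
\]
Our space is
\[
\B=\{h:\ \|h\|_\B<\infty\},\qquad \|h\|_\B=|h|_W+[h].
\]
Since the first coordinate of $X_n^x$ is $g_n$,
\begin{equation}\label{mean}
\E|h(X_n^x)|\leq m|h|_W,\qquad n\geq1,\ x\in\X.
\end{equation}

\begin{lemma}\label{rules}
Let $h$ be a Borel function with $|h|_W<\infty$, and let $t\in\R$.
\begin{enumerate}
\item[1.] If $h(g,\vb)$ depends only on $g$, then $[h]=0$.
\item[2.] $[\bP h]\leq r[h]$.
\item[3.] $[e^{it\rho}h]\leq[h]+K|t|\,|h|_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Point 1.} The points $X_n^x$ and $X_n^{x'}$ have the same first coordinate.

\emph{Point 2.} For every $x$ we have $\bP h(X_n^x)=\E\bigl(h(X_{n+1}^x)\mid g_1,\dots,g_n\bigr)$. Conditional expectation contracts $L^1$, so $\Delta_n(\bP h)\leq\Delta_{n+1}(h)\leq r^{n+1}[h]$.

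\emph{Point 3.} For $z,z'\in\X$,
\[
\bigl|e^{it\rho(z)}h(z)-e^{it\rho(z')}h(z')\bigr|
\leq|h(z)-h(z')|+|t|\,|h|_W\,W(z)\,|\rho(z)-\rho(z')|.
\]
Take $z=X_n^x$ and $z'=X_n^{x'}$, and apply Lemma \ref{forget}.
\end{proof}

\subsection{Proof of M1}

Each hypothesis of \cite{GLL18} is recalled where it is checked. Hypothesis M1 asks for a Banach space with the four properties below; the last is required only for small $|t|$.

\begin{proposition}[Banach space]\label{M1}
Under P1--P3, the space $\B$ is complete, and:
\begin{enumerate}
\item[1.] the constant function $\mathbf 1$ belongs to $\B$;
\item[2.] for each $x\in\X$, the Dirac mass $\delta_x$ belongs to the dual $\B'$, with $\|\delta_x\|_{\B'}\leq W(x)$;
\item[3.] $\B\subset L^1(\bP(x,\cdot))$ for each $x\in\X$;
\item[4.] $e^{it\rho}h\in\B$ for all $h\in\B$ and $t\in\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
A Cauchy sequence $(h_k)$ in $\B$ converges for $|\cdot|_W$ to a Borel function $h$. By \eqref{mean}, each seminorm $\Delta_n$ is bounded by $2m|\cdot|_W$, so $\Delta_n(h-h_k)=\lim_j\Delta_n(h_j-h_k)$. Hence $[h-h_k]\leq\limsup_j[h_j-h_k]$, which tends to $0$ as $k\to\infty$. This proves completeness.

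Points 1 and 4 follow from Lemma \ref{rules}, point 2 from the definition of $|\cdot|_W$, and point 3 from \eqref{mean}.
\end{proof}

\subsection{Proof of M2 and M3}

Hypothesis M2 asks that $\bP$ be bounded on $\B$ and equal to $\Pi+Q$, where $\Pi$ is a one-dimensional projector, $\Pi Q=Q\Pi=0$, and $\|Q^n\|_{\B\to\B}$ decays exponentially.

\begin{proposition}[Spectral gap]\label{M2}
Under P1--P3, Hypothesis M2 holds with $\Pi h=\lambda(h)\mathbf 1$, and $\|Q^n\|_{\B\to\B}\leq2r^n$ for $n\geq1$.
\end{proposition}

\begin{proof}
The operator $\bP$ is bounded by \eqref{mean} and Lemma \ref{rules}. The projector $\Pi$ is bounded because $|\lambda(h)|\leq m|h|_W$. Since $\lambda$ is invariant, $\Pi\bP=\bP\Pi=\Pi$. So $Q=\bP-\Pi$ satisfies $\Pi Q=Q\Pi=0$ and $Q^n=\bP^n-\Pi$. Using invariance again,
\begin{equation}\label{gap}
|Q^nh(x)|=\Bigl|\int_\X\E\bigl(h(X_n^x)-h(X_n^{x'})\bigr)\,\lambda(dx')\Bigr|\leq r^n[h].
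\end{equation}
Thus $|Q^nh|_W\leq r^n[h]$. By Lemma \ref{rules}, also $[Q^nh]=[\bP^nh]\leq r^n[h]$.
\end{proof}

Hypothesis M3 asks that the operators $\bP_th=\bP(e^{it\rho}h)$ and all their powers be bounded on $\B$, uniformly for $t$ near $0$.

\begin{proposition}[Perturbed operator]\label{M3}
Under P1--P3, for all $t\in\R$ and $n\geq1$,
\[
\|\bP_t^n\|_{\B\to\B}\leq m+\frac{Km|t|}{1-r}.
\]
\end{proposition}

\begin{proof}
Since $|\bP_t^nh|\leq\bP^n|h|$, inequality \eqref{mean} gives $|\bP_t^nh|_W\leq m|h|_W$. This also holds for $n=0$. By Lemma \ref{rules},
\[
[\bP_t^{n+1}h]\leq r\bigl([\bP_t^nh]+Km|t|\,|h|_W\bigr).
\]
Iterating, $[\bP_t^nh]\leq[h]+Km|t|\,|h|_W/(1-r)$. Add the two bounds.
\end{proof}

\subsection{Proof of M4 and M5}

Hypothesis M4 asks for non-negative functions $W,W_1,W_2,\dots$ in $\B$, and exponents $p>2$ and $\gamma,\beta>0$, with the three properties below.

\begin{proposition}[Local integrability]\label{M4}
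Assume P1--P3. Put $W_l=W\mathbf 1_{\{W>l\}}$, $p=\delta_0/\theta$, $\gamma=1$ and $\beta=p-2$. Then $W$ and the $W_l$ belong to $\B$, and for all $x\in\X$, $n\geq0$ and $l\geq1$:
\begin{enumerate}
\item[1.] $W_l\geq W\mathbf 1_{\{W>l\}}$, and
$\max\bigl\{|\rho(x)|^{1+\gamma},\ \|\delta_x\|_{\B'},\ (\E_xW(X_n)^p)^{1/p}\bigr\}\leq c(1+W(x))$;
\item[2.] $\|W_l\|_\B\leq c$;
\item[3.] $\lambda(W_l)\leq c/l^{1+\beta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The functions $W$ and $W_l$ depend only on $g$ and are bounded by $W$. By Lemma \ref{rules} their norms are at most $1$, which gives point 2.

For point 1, we have $\rho^2\leq(\log N)^2\leq cW$ and $\|\delta_x\|_{\B'}\leq W(x)$. Moreover $\E_xW(X_n)^p$ equals $W(x)^p$ if $n=0$ and $\E W(g_1)^p$ if $n\geq1$. The latter is finite by P1.

For point 3, $\lambda(W_l)\leq l^{1-p}\,\E W(g_1)^p$.
\end{proof}

Under M1--M4, Proposition 2.1 of \cite{GLL18} shows that the drift $\lim_n\E_x\rho(X_n)$ and the variance $\sigma^2=\lim_n\Var_x(S_n)/n$ exist and do not depend on $x$. Hypothesis M5 asks that the drift be zero and that $\sigma>0$.

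The positivity of $\sigma$ is classical (see \cite{LP} and \cite[Chapter V]{BL}), and \cite{GLL24} simply quotes it. For completeness we include a proof, along the usual route through Gordin's martingale \cite{Go}.

\begin{proposition}[Centring and non-degeneracy]\label{M5}
Under P1--P4, the drift is zero and $\sigma>0$.
\end{proposition}

\begin{proof}
\emph{Centring.} We have $|\rho|\leq cW$, and $[\rho]\leq K$ by Lemma \ref{forget}, so $\rho\in\B$. By P4 and \eqref{gap}, $|\bP^n\rho|\leq Kr^n$. Hence the drift is zero.

\emph{A formula for $\sigma$.} By the same bound, the series of continuous functions
\[
\varphi(\vb)=\sum_{n\geq1}\bP^n\rho(\Id,\vb)=\sum_{n\geq1}\E\rho(g_n,G_{n-1}\cdot\vb)
\]
converges uniformly. Put $\xi(g,\vb)=\rho(g,\vb)+\varphi(g\cdot\vb)-\varphi(\vb)$. Conditioning on $g_1$ in the series gives $\E\xi(g_1,\vb)=0$ for every $\vb$. So $M_n=\xi(X_1)+\dots+\xi(X_n)$ is a martingale, and $|M_n-S_n|\leq2\sup|\varphi|$. Therefore
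\[
\frac1n\sum_{k=1}^n\E_x\xi(X_k)^2=\frac1n\E_xM_n^2\longrightarrow\sigma^2.
\]
The left side is bounded uniformly in $x$ and $n$, and its integral against $\lambda(dx)$ is $\lambda(\xi^2)$. Hence $\sigma^2=\lambda(\xi^2)$.

\emph{Non-degeneracy.} Suppose that $\sigma=0$. By continuity, $\xi=0$ on $\supp\mu\times\supp\nu$. If $d=1$ this means $|g_1|=1$ almost surely, which was excluded. So let $d\geq2$.

Let $C\subset\R^d$ be the union of the lines in $\supp\nu$. Define a continuous function on $\R^d$ by $F(v)=\|v\|e^{\varphi(\vb)}$ and $F(0)=0$. The invariance of $\nu$ and the vanishing of $\xi$ give
\[
gC\subset C\qquad\text{and}\qquad F(gv)=F(v)\quad\text{for } v\in C,
\]
first for $g\in\supp\mu$, and then for all $g\in\Gamma$ by taking products and limits. By P2, the set $C$ spans $\R^d$.

Write the rank-one limit in P3 as $v\mapsto\ell(v)w$, where $\ell$ is a non-zero linear form and $w\neq0$. For $v\in C\setminus\{0\}$,
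\[
\frac1{\|a_n\|}=\frac{F(a_nv/\|a_n\|)}{F(v)}\longrightarrow\frac{|\ell(v)|\,F(w)}{F(v)}.
\]
The left side does not depend on $v$, so $|\ell|$ is a constant multiple of $F$ on $C$. Thus $\ell(gv)=\pm\ell(v)$ for $g\in\Gamma$ and $v\in C$.

Since $C$ contains a basis, there are at most $2^d$ distinct forms $\ell\circ g$ with $g\in\Gamma$. Their kernels form a finite family of non-zero hyperplanes. For $a\in\Gamma$, the matrix $a^{-1}$ maps this family injectively into itself, and so permutes it. The union of the family is then invariant under $\Gamma$, contrary to P2.
\end{proof}

\subsection{Statement of the results}

Write $y^+=\max(y,0)$ and $\Phi^+(t)=1-e^{-t^2/2}$. For $\gamma>0$, define
\begin{align*}
\D_\gamma&=\bigl\{(x,y):\ \PP_x\bigl(y+S_n>\gamma(1+W(X_n)),\ \tau_y>n\bigr)>0\text{ for some }n\geq1\bigr\},\\
\D'_\gamma&=\bigl\{(x,y):\ \PP_x\bigl(y+S_n>\gamma,\ \tau_y>n\bigr)>0\text{ for some }n\geq1\bigr\}.
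\end{align*}

\begin{theorem}\label{main}
Assume P1--P4, and if $d=1$ assume that $\PP(|g_1|=1)<1$. Then Hypotheses M1--M5 hold on $\B$. Consequently the following statements hold for all $(x,y)\in\X\times\R$ and $n\geq1$.
\begin{enumerate}
\item[1.] The limit $V(x,y)=\lim_k\E_x(y+S_k;\,\tau_y>k)$ exists and satisfies
\[
V(x,y)=\E_x\bigl(V(X_1,y+S_1);\,\tau_y>1\bigr).
\]
It is non-negative and non-decreasing in $y$, and $V(x,y)/y\to1$ as $y\to+\infty$. For every $\delta>0$,
\[
|V(x,y)-y^+|\leq\delta y^++c_\delta(1+W(x)).
\]
For all large $\gamma$, we have $\{V>0\}=\D_\gamma$.

\item[2.] If $V(x,y)=0$, then $\PP_x(\tau_y>n)\leq c\,e^{-c'n}(1+W(x))$. If $V(x,y)>0$, then for $t\geq0$, as $n\to\infty$,
\[
\PP_x(\tau_y>n)\sim\frac{2V(x,y)}{\sigma\sqrt{2\pi n}},
\qquad
\PP_x\bigl(y+S_n\leq t\sigma\sqrt n\bigm|\tau_y>n\bigr)\to\Phi^+(t).
\]

\item[3.] $\PP_x(\tau_y>n)\leq c\,(1+y^++W(x))/\sqrt n$.

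\item[4.] There is $\eta_0>0$ such that, for $\eta\in(0,\eta_0)$, $t_0>0$ and $t\in[0,t_0]$,
\begin{gather*}
\Bigl|\PP_x(\tau_y>n)-\frac{2V(x,y)}{\sigma\sqrt{2\pi n}}\Bigr|\leq c_\eta R_n,\\
\Bigl|\PP_x\bigl(y+S_n\leq t\sqrt n,\ \tau_y>n\bigr)-\frac{2V(x,y)}{\sigma\sqrt{2\pi n}}\,\Phi^+\Bigl(\frac t\sigma\Bigr)\Bigr|\leq c_{\eta,t_0}R_n,
\end{gather*}
where
\[
R_n=\frac{y^++\bigl(1+y\mathbf 1_{\{y>n^{1/2-\eta}\}}+W(x)\bigr)^2}{n^{1/2+\eta/16}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Hypotheses M1--M5 are Propositions \ref{M1}--\ref{M5}. Theorems 2.2--2.5 of \cite{GLL18} state that points 1--4 hold for any Markov walk satisfying M1--M5, where $W$ is the function in M4.
\end{proof}

The refinements given in the last three propositions of \cite{GLL24} all follow from a change of starting point.

\begin{proposition}\label{uniform}
Under the assumptions of Theorem \ref{main}:
\begin{enumerate}
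\item[1.] The term $W(x)$ can be deleted from all the bounds in that theorem, which are thus uniform in $x$. In particular, $R_n$ can be replaced by $(1+y^+)^2/n^{1/2+\eta/16}$.
\item[2.] For all large $\gamma$, we have $\{V>0\}=\D'_\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Point 1.} For $x=(g,\vb)$, put $x^\circ=(\Id,g\cdot\vb)$. Then $X_n^x=X_n^{x^\circ}$ for all $n\geq1$, so $S_n$, $\tau_y$ and $V$ are the same for both starting points. Apply Theorem \ref{main} at $x^\circ$, where $W(x^\circ)=2^\theta$.

\emph{Point 2.} For large $\gamma$ we have $\{V>0\}=\D_\gamma\subset\D'_\gamma$. Conversely, point 1 with $\delta=1/2$ gives $V(x,y)\geq y/2-c$ for all $(x,y)$. Let $\gamma\geq2c$ and $(x,y)\in\D'_\gamma$, and take $n$ as in the definition of $\D'_\gamma$. Then $V(X_n,y+S_n)>0$ on an event of positive probability contained in $\{\tau_y>n\}$. Iterating the harmonicity relation,
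\[
V(x,y)=\E_x\bigl(V(X_n,y+S_n);\,\tau_y>n\bigr)>0.\qedhere
\]
\end{proof}

\end{document}
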